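# Service Systems with Postponed Returns: Lower Bounds for On–Off Surge Protocols in a Fluid Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Huang, and Sarhangian studied a multiserver queue in which costly post-service interventions lower the probability that customers return. Their preliminary analysis of interventions that also postpone returns concluded that one should still intervene early in a surge and then de-escalate. We determine how far this conclusion holds. We use their fluid model, started from a surge and stable without intervention, with one intervention that does not pay for itself in equilibrium. Their rule is optimal for all costs and surge sizes exactly up to an explicit load. As the utilization $\rho$ approaches one, the optimal surge cost stays bounded. Yet if the postponement exceeds an explicit threshold, every on–off protocol with at most $k$ activations costs at least $C^{-k-1}/(1-\rho)$. Bounded cost then requires, and is achieved with, order $\log(1/(1-\rho))$ activations. Below the threshold, one activation gives bounded cost. Above it, and for $\rho$ close enough to one, every optimal policy switches infinitely often in finite time.

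## 1. Introduction

We study the control of a queue whose customers may return after service, when a costly intervention both prevents some returns and postpones the others. The question is how such an intervention should be withdrawn after it has been used against a surge.

The motivation comes from programs that prevent hospital readmissions. Chan, Huang, and Sarhangian (2022), hereafter CHS, solved a fluid control problem in which these programs change only the probability of return. Their solution is a surge protocol whose intensity decreases as the queue-clearing time approaches. They note that real programs can also lengthen the time to readmission. In their e-companion, they give a preliminary analysis of this case and again obtain a de-escalating policy.

That analysis presumes that the queue, once cleared, stays cleared. CHS prove this when all customers have the same return rate. With postponement it can fail. After the intervention stops, the slow returns of treated customers overlap with the fast returns of untreated ones, and the queue can rebound.

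We study this effect in the fluid model with a single intervention. Throughout, the system starts from a surge, is stable without intervention, and would not use the intervention in equilibrium. We obtain three results.

**A sharp load threshold.** The rule of CHS is optimal for all costs and surge sizes if and only if the spare capacity is at least an explicit amount (Theorem 1).

**A lower bound for on–off protocols.** Suppose the postponement exceeds a second explicit threshold. As the utilization $\rho$ tends to one, the best protocol with $k$ activations has cost of order $1+e^{-\Theta(k)}/(1-\rho)$, while the optimal cost is bounded. Thus intervening once is within a constant factor of never intervening, however well it is timed. The threshold is sharp (Theorem 2).

**Infinitely many switches.** Beyond the same threshold, and at high enough load, every optimal policy switches infinitely often in finite time. It then holds the system exactly at capacity for a while by treating a decreasing fraction of customers. For arbitrarily small postponement, the same happens when the intervention is expensive enough and the load is high enough (Theorem 3).

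These results do not affect the theorems of CHS for a common return rate.

Section 2 presents the model, Section 3 the results, and Section 4 their meaning for the stochastic system. Section 5 lists open questions. Proofs are in the E-Companion.

### 1.1. Related Literature

The underlying model is the Erlang-R queue of Yom-Tov and Mandelbaum (2014). Chan, Yom-Tov, and Escobar (2014) analyze its fluid dynamics under speedup, and Shi et al. (2021) balance congestion against readmission risk in discharge decisions. We take the control problem, the bias-optimality criterion, and the extension to several return rates from CHS. We know of no later analysis of that extension.

The closest work on withdrawal is by Gradu and Recht (2023). They study medication tapering in a discrete-time linear system whose impulse response changes sign. Under a decay condition on that response, they show that the smallest dose meeting a well-being constraint is optimal. Our phase at capacity is analogous to that dose. Our questions differ, since we bound the cost of every protocol with few activations in a system with nonlinear dynamics. Our postponement threshold is related to the classical fact that a zero slower than all poles causes overshoot in a linear system (see Goodwin et al. 2001).

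Optimal controls with infinitely many switches were discovered by Fuller (1960). The obstruction to joining a singular arc of even order goes back to Kelley et al. (1967). Zelikin and Borisov (1994) develop the theory for smooth problems, and Caponigro et al. (2018) study approximations of bounded variation. Our singular arc lies where both the cost and the dynamics are nonsmooth. We therefore prove directly that it is reached, using the iteration of De Giorgi (1957). In queueing, Perry and Whitt (2016) show that poorly chosen control parameters can cause chattering. Here it is required by optimality.

## 2. Model Description

Customers arrive in a Poisson stream of rate $\lambda$ to $N$ exponential servers of rate $\mu$. We write $S=\mu N$. An untreated customer returns with probability $p_1$, after an exponential time of rate $\nu_1$. A customer who is treated at departure, at cost $M$, returns with probability $p_2$, after an exponential time of rate $\nu_2$. Each return costs $r\ge0$, and each waiting customer costs $h>0$ per unit time.

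As in CHS, the intervention is better in both respects:
$$0<p_2<p_1<1,\qquad 0<\nu_2<\nu_1 .$$
We set $\Delta=p_1-p_2$ and $b=p_1\nu_1-p_2\nu_2$.

**Assumption 1.** The net intervention cost $c:=M-r\Delta/(1-p_1)$ is positive.

**Assumption 2.** The spare capacity $\delta:=S(1-p_1)-\lambda$ is positive.

The first assumption says that the intervention is not economical in equilibrium. The second is the stability assumption of CHS. The utilization without intervention is $\rho=1-\delta/(S(1-p_1))$. We vary $\delta$ by varying $\lambda$, and use $\delta=0$ as a limiting case in proofs.

### 2.1. The Fluid Model

A policy is a measurable function $u:[0,\infty)\to[0,1]$ giving the fraction of departures that are treated. Let $x$ be the fluid in the system. Let $y_1$ and $y_2$ be the untreated and treated fluid that will return. Then
$$
\begin{aligned}
\dot x&=\lambda+\nu_1y_1+\nu_2y_2-\mu(x\wedge N),\\
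\dot y_1&=-\nu_1y_1+p_1(1-u)\mu(x\wedge N),\\
\dot y_2&=-\nu_2y_2+p_2u\,\mu(x\wedge N).
\end{aligned}\tag{1}
$$

We always start from a *surge of size* $Q>0$:
$$(x,y_1,y_2)(0)=(N+Q,\;p_1S/\nu_1,\;0).$$
Here $y_1(0)$ is the level produced by sustained full occupancy without intervention.

Put $\xi=x-N$, and write $\xi^+$ and $\xi^-$ for its positive and negative parts. These are the queue length and the number of idle servers. The rate of treatment is $w=u(S-\mu\xi^-)$.

## 3. Transient Control

### 3.1. Formulation and Preliminaries

The bias objective of CHS integrates the cost rate minus its equilibrium value $J_\infty=\lambda rp_1/(1-p_1)$. With $\Psi=r(p_1x+y_1+y_2)/(1-p_1)$, equation (1) gives
$$h\xi^++r(\nu_1y_1+\nu_2y_2)+Mw-J_\infty=h\xi^++cw-\dot\Psi .$$
By Lemma 1(iii) below, the bias therefore equals a policy-independent constant plus the *surge cost*
$$G_\delta(u)=\int_0^\infty(h\xi^++cw)\,dt.$$

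Let $\mathcal U_k$ be the set of *on–off protocols with at most $k$ activations*, that is, indicators of unions of at most $k$ intervals. Define
$$V(\delta)=\inf_uG_\delta(u),\qquad V_k(\delta)=\inf_{u\in\mathcal U_k}G_\delta(u).$$

**Lemma 1.** *The following hold for $0\le\delta<S(1-p_1)$.*

(i) *For fixed $u$, the state $(x,y_1,y_2)(t)$ and the cost rate are nonincreasing in $\delta$. Also, $w\ge\lambda u$.*

(ii) *If $\delta_n\to\delta$, any sequence of policies has a subsequence along which the trajectories converge locally uniformly to the trajectory of a policy $u$. Along it, finite-horizon costs converge and $G_\delta(u)\le\liminf G_{\delta_n}(u_n)$. If all $u_n\in\mathcal U_k$, then $u\in\mathcal U_k$. In particular, both infima are attained.*

(iii) *Trajectories are bounded. If $G_\delta(u)<\infty$, the state converges to the equilibrium of the system without intervention, taken with $x=N$ when $\delta=0$.*

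**The minimum principle.** We use the following nonsmooth form of Pontryagin's principle (see Vinter 2000, Theorem 6.2.1). Consider a problem on $[0,T]$ with fixed initial state, fixed or free final state, and compact control set. Let the dynamics $f$ and running cost $f_0$ be continuous, and Lipschitz in the state uniformly in the control.

For any local minimizer in the uniform norm, there are a number $m\ge0$ and an absolutely continuous costate $\gamma$, not both zero, with the following properties. Almost everywhere, the control minimizes $H=mf_0+\gamma\cdot f$, and $-\dot\gamma$ belongs to the Clarke gradient of $H$ in the state. If the final state is free, then $\gamma(T)=0$ and one may take $m=1$.

### 3.2. The Range of Validity of the Clearing-Time Rule

Treating one customer reduces the probability of a return within $s$ time units by
$$K(s)=p_1(1-e^{-\nu_1s})-p_2(1-e^{-\nu_2s}).$$
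This function is positive for $s>0$. It is increasing and concave up to
$$s_0=\frac{\log\big(p_1\nu_1/(p_2\nu_2)\big)}{\nu_1-\nu_2},$$
and then decreases to $\Delta$. Let $\bar K(s)=\int_0^sK$, and define $s_c$ by $h\bar K(s_c)=c$.

In our setting, the costate formulas of CHS give the *clearing-time rule*
$$u(t)=\mathbf 1\{t<\tau-s_c\},\qquad\text{where }\tau=\inf\{t:\xi(t)=0\}.\tag{2}$$
Define
$$\delta^*=S\,(K(s_0)-\Delta)>0.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

(i) *If $\delta\ge\delta^*$, then for all $Q,h,c$ the optimal policy is unique up to null sets and satisfies (2). The queue stays empty after $\tau$, which is the unique solution of*
$$Q=\delta\tau+S\big(\bar K(\tau)-\bar K(s_c)\big)^+.\tag{3}$$

(ii) *If $\delta<\delta^*$, then $S(K(s_c)-\Delta)>\delta$ for a nonempty open interval of ratios $c/h$. For each such ratio and all sufficiently large $Q$, no policy satisfies (2), and every optimal policy lets the queue form again after it first empties.*

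To interpret $\delta^*$, suppose a long intervention stops while the servers remain busy. After $s$ time units, the return flow exceeds its untreated level by $S(K(s)-\Delta)$. The largest such excess is $\delta^*$.

### 3.3. Lower Bounds for On–Off Protocols

Could a differently timed protocol still be nearly optimal? The answer depends on two rates. Let $\kappa<\kappa'$ be the roots of
$$(\mu-z)(\nu_1-z)=p_1\mu\nu_1,$$
and let
$$\zeta=\frac{\nu_1\nu_2\Delta}{b}=\frac{p_1-p_2}{p_1/\nu_2-p_2/\nu_1}.$$
Then $0<\kappa<\min(\mu,\nu_1)$ and $0<\zeta<\nu_2$.

The rate $\kappa$ is the slowest rate at which an uncongested, untreated system returns to equilibrium. The rate $\zeta$ is the rate at which treatment must be tapered to hold $x=N$ when $\delta=0$. Longer postponement lowers $\zeta$ and leaves $\kappa$ unchanged.

**Theorem 2.** *Let Assumption 1 hold, fix $Q$ and all parameters except $\lambda$, and put $\bar\delta=S(1-p_1)/2$. There are constants $C<\infty$ and $\vartheta,\varrho\in(0,1)$ such that the following hold.*

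(i) *For all $k\ge0$ and $\delta\in(0,\bar\delta]$,*
$$C^{-1}\le V(\delta)\le C,\qquad V_k(\delta)\le C\Big(1+\frac{\vartheta^{2k}}{\delta}\Big).$$

(ii) *If $\zeta<\kappa$, then for all $k\ge0$ and $\delta\in(0,\bar\delta]$,*
$$V_k(\delta)\ge \frac1C\Big(1+\frac{\varrho^{2k}}{\delta}\Big).$$

(iii) *For each fixed $k\ge1$, the cost $V_k(\delta)$ stays bounded as $\delta\downarrow0$ if and only if $\zeta>\kappa$.*

**Corollary 1.** *Suppose $\zeta<\kappa$ and $\rho\uparrow1$. For each fixed $k$, the ratio $V_k/V$ is of exact order $1/(1-\rho)$. A number of activations of order $\log(1/(1-\rho))$ is necessary and sufficient for a bounded ratio.*

One might try to prevent the rebound by continuing to treat after the queue empties, so that idle servers absorb the postponed returns. This works when $\zeta>\kappa$. When $\zeta<\kappa$, the idle servers fill up too quickly, and each activation shrinks the remaining backlog by at most a constant factor.

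The proof of (i) also shows that treating a geometrically decreasing fraction of customers has bounded cost. This fraction must be allowed to become small. The proof of (ii) applies, with different constants, to protocols that treat at least a fixed positive fraction during each activation.

### 3.4. The Optimal Policy at High Load

We say that a policy *chatters* if there are times $0<t^*<t^{**}$ with two properties:

- Every left neighborhood of $t^*$ contains an open interval on which $u=1$, one on which $u=0$, one on which $x>N$, and one on which $x<N$.
- On $[t^*,t^{**}]$ we have $x=N$ and $0<u<1$.

Statements about $u$ are meant almost everywhere. On $[t^*,t^{**}]$, the dynamics force the taper $\dot w=-\zeta(w+\delta/\Delta)$.

**Theorem 3.** *Let Assumption 1 hold, and fix $Q,\mu,N,p_1,p_2,\nu_1,\nu_2$. Suppose that either*

(i) *$\zeta<\kappa$, with $c,h>0$ arbitrary; or*

(ii) *$c/h$ is sufficiently large.*

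*Then there is $\delta_0>0$, which also depends on $c/h$, such that every optimal policy chatters whenever $0<\delta\le\delta_0$.*

In these regimes, no optimal policy is piecewise continuous, and none is bang-bang, although the intervention cost is linear. Part (ii) applies to every $\nu_2<\nu_1$. So the finite switching structure that CHS prove for a common return rate does not extend to all costs and loads under any amount of postponement.

### 3.5. An Illustrative Example

Take the baseline values of CHS: $N=50$, $\mu=1/4$, $p_1=0.2$, $p_2=0.1$, and $\nu_1=1/15$, with time in days. Then $\kappa=1/20$ and $1/\zeta=2/\nu_2-15$. Thus $\zeta<\kappa$ exactly when treatment raises the mean time to return from 15 days to more than 17.5 days.

The load must also be high. The threshold in Theorem 1 is $\rho\approx0.984$ for a mean return time of 30 days, and $\rho\approx0.966$ for 45 days.

## 4. The Stochastic System

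The bounds also apply to large stochastic systems, including protocols whose switching times depend on the observed history.

Consider the system with $nN$ servers, arrival rate $n\lambda$, and initial state $n(x,y_1,y_2)(0)$ rounded to integers. Let $X$ be the number in the system. A policy is a predictable process $U(t)\in[0,1]$, the probability of treating a departure at time $t$.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$\lim_{T\to\infty}\lim_{n\to\infty}\ \inf_U\frac1n\,\mathbb E\int_0^T\big(h(X-nN)^++cU\mu(X\wedge nN)\big)\,dt=V(\delta).$$
*If the paths of $U$ are required to lie in $\mathcal U_k$, the limit is $V_k(\delta)$.*

## 5. Discussion and Future Work

An intervention that postpones returns may have to be tapered rather than switched off. The comparison of $\delta$ with $\delta^*$ determines whether a rebound is possible. The comparison of $\zeta$ with $\kappa$ determines whether a fixed number of activations can keep the cost bounded at high load.

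### 5.1. Model Extensions

We considered one intervention, exponential times, and surge initial states. For other return-time distributions, the function $K$ is still defined, and we expect the zeros of its Laplace transform to take over the role of $\zeta$. We have not proved this.

### 5.2. Technical Extensions

The bases $\vartheta$ and $\varrho$ in Theorem 2 do not match, and we have not estimated the losses at realistic loads. We also leave open the exact set of costs for which chattering occurs when $\zeta\ge\kappa$.

---

# E-Companion: Proofs

## EC.1. Basic Identities and Proofs of Lemma 1 and Proposition 1

Put $a_1=\nu_1y_1-p_1S$ and $a_2=\nu_2y_2$. Then (1) becomes
$$
\begin{aligned}
\dot\xi&=a_1+a_2-\delta+\mu\xi^-,\\
\dot a_1&=-\nu_1a_1-p_1\nu_1(\mu\xi^-+w),\\
\dot a_2&=-\nu_2a_2+p_2\nu_2w,
\end{aligned}\tag{EC.1}
$$
with initial state $(Q,0,0)$. Hence $-p_1S\le a_1\le0$ and $0\le a_2\le p_2S$. In particular, $\xi$ is Lipschitz, uniformly over policies.

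Define
$$q_w(t)=Q-\delta t-\int_0^tK(t-s)w(s)\,ds.$$
Integrating (EC.1) gives
$$\xi(t)=q_w(t)+\mu\int_0^t\big(1-p_1+p_1e^{-\nu_1(t-s)}\big)\xi^-(s)\,ds,$$
so that
$$q_w(t)\le\xi(t)\le q_w(t)+\mu\int_0^t\xi^-.\tag{EC.2}$$
Conversely, if $0\le w\le S$ and $q_w\ge0$ on $[0,T]$, then by uniqueness the policy $u=w/S$ has $\xi=q_w$ on $[0,T]$.

The total excess population $\Sigma=\xi+a_1/\nu_1+a_2/\nu_2$ satisfies
$$\dot\Sigma=-\delta+(1-p_1)\mu\xi^--\Delta w.$$
Set $\theta=c\mu(1-p_1)/\Delta$ and $\ell(\xi)=h\xi^++\theta\xi^-$. Then
$$h\xi^++cw=\ell(\xi)-\frac c\Delta\,(\delta+\dot\Sigma).\tag{EC.3}$$

**Proof of Lemma 1.** (i) For fixed $u$, each right side of (1) is nondecreasing in $\lambda$ and in the other two state variables. The comparison theorem for cooperative systems gives monotonicity of the state, and the cost rate is nondecreasing in $x$. Since $\dot x\ge\lambda-\mu x$, we have $x\ge\lambda/\mu$, and so $w\ge\lambda u$.

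(ii) Choose a subsequence along which $u_n$ converges weak-* and, by Arzelà–Ascoli, the trajectories converge locally uniformly. The dynamics and cost are affine in $u$, so the integral equations and finite-horizon costs pass to the limit. Nonnegativity of the cost gives the inequality. For $\mathcal U_k$, also make the interval endpoints converge in $[0,\infty]$.

(iii) The $a_i$ are bounded, $\xi\ge-N$, and $\dot\Sigma\le0$ whenever $\xi\ge0$. Hence the state is bounded. Substituting $\xi^-=\xi^+-\xi$ turns (EC.1) into a linear system with eigenvalues $-\kappa,-\kappa',-\nu_2$. It is driven by $\delta$ and by the integrable functions $\xi^+$ and $w$, so the state converges. For $\delta=0$, the limit of $(\xi,a_1,a_2)$ is the origin. ∎

**Proof of Proposition 1.** The state divided by $n$ satisfies the integral form of (1) with control $U$, plus a martingale. Expected jump rates are $O(n)$ on $[0,T]$, uniformly over policies. By Doob's inequality, the expected supremum of the martingale is $O(n^{-1/2})$.

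Apply Gronwall's inequality on each sample path. It shows that the scaled expected cost is within $O(n^{-1/2})$ of the expected fluid cost of the realized control on $[0,T]$. Deterministic controls are admissible, so the inner limit is the minimal fluid cost on $[0,T]$ in the relevant class. Applying Lemma 1(ii) to finite-horizon minimizers shows that this increases to $V(\delta)$ or $V_k(\delta)$. ∎

## EC.2. Proof of Theorem 1

(i) The right side of (3) increases continuously and strictly from $0$ to $\infty$. Let $\tau$ solve (3), and put $w^*(t)=S\,\mathbf 1\{t<\tau-s_c\}$. Then $q_{w^*}(\tau)=0$. For any policy, (EC.2) gives
$$G_\delta(u)\ge h\Big(Q\tau-\frac{\delta\tau^2}2\Big)+\int_0^\infty\Big(c-h\bar K\big((\tau-s)^+\big)\Big)w(s)\,ds.$$
Among functions $0\le w\le S$, the right side is uniquely minimized by $w^*$.

For any policy, (EC.1) also gives
$$a_1+a_2-\delta\le\dot q_w\le-\delta+S\int_0^\infty(K')^-=\delta^*-\delta\le0,$$
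and the middle inequality is strict at finite times. Hence $q_{w^*}>0$ on $[0,\tau)$, and $u=w^*/S$ has $\xi=q_{w^*}$ on $[0,\tau]$. Afterwards $\dot\xi\le\mu\xi^-$, so $\xi\le0$. This policy attains the lower bound.

(ii) The claim about the ratios follows from the shape of $K$. Fix such a ratio. A policy satisfying (2) has a clearing time satisfying (3), so $\tau\to\infty$ as $Q\to\infty$. For large $Q$ we would get
$$\dot\xi(\tau)=-\delta+S\big(K(s_c)-K(\tau)\big)>0.$$
This is impossible at the first zero of $\xi$.

It remains to show that an optimal policy whose queue never forms again must satisfy (2). Its cost is finite, since $u=0$ has finite cost. By Lemma 1(iii), its first clearing time $\tau$ is finite. Suppose $\xi\le0$ on $[\tau,\infty)$.

The equilibrium has $\xi<0$, and the policy $u=0$ costs nothing from a neighborhood of it. So for large $T$, the trajectory is a local minimizer on $[0,T]$ with free final state. The costates $(\gamma_0,\gamma_1,\gamma_2)$ of $(x,y_1,y_2)$ vanish at $T$ and satisfy
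$$\dot\gamma_i=\nu_i(\gamma_i-\gamma_0)\quad(i=1,2),\qquad
\dot\gamma_0=\begin{cases}-h,&\xi>0,\\ \mu(\gamma_0-p_1\gamma_1),&\xi<0,\ u=0.\end{cases}$$
Moreover, $u=1$ where $p_1\gamma_1-p_2\gamma_2>c$, and $u=0$ where $p_1\gamma_1-p_2\gamma_2<c$.

Let $t_1$ be the least time such that $\gamma=0$ on $[t_1,T]$, and suppose $t_1>\tau$. Just before $t_1$ we have $u=0$ and $\xi\le0$. The dynamics are then linear, so $\xi$ is analytic there.

It cannot vanish identically, because then $a_1+a_2=\delta>0$ would be a sum of two decaying exponentials. So $\xi<0$ almost everywhere just before $t_1$. The costate equation is homogeneous there, which gives $\gamma=0$ and contradicts the choice of $t_1$.

Thus $\gamma(\tau)=0$. Integrating backward gives $p_1\gamma_1-p_2\gamma_2=h\bar K(\tau-t)$ on $[0,\tau]$, which is (2). ∎

## EC.3. Proof of Theorem 2

In this section, constants are independent of $\delta$ and $k$.

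**Proof of part (i).** Since $\dot\xi\ge-S$, every policy costs at least $hQ^2/(2S)$.

For the upper bounds, first take $\delta=0$. Let $w$ have integral $I_j=(1-\vartheta)\vartheta^jQ/\Delta$ over $[j,j+1)$, for each $j\ge0$. For $t$ in this interval,
$$q_w(t)=\Delta\int_t^\infty w-\int_0^t\big(K(t-s)-\Delta\big)w(s)\,ds.$$
The first term lies between $Q\vartheta^{j+1}$ and $Q\vartheta^j$. Since $|K(s)-\Delta|\le e^{-\nu_2s}$, the second is at most $C(1-\vartheta)\vartheta^j$ in absolute value, uniformly for $\vartheta\ge e^{-\nu_2/2}$.

Fix $\vartheta$ so close to one that $I_0\le S$ and $0\le q_w\le2Q\vartheta^j$ on each $[j,j+1)$. For any such $w$ with values in $[0,S]$, the policy $u=w/S$ has finite cost at $\delta=0$. By Lemma 1(i), $V(\delta)\le C$ for all $\delta\in[0,\bar\delta]$.

Now take $u=1$ on $[j,j+I_j/S]$ for $j<k$, and $u=0$ otherwise. By Lemma 1(i), for every $\delta$ the cost up to time $k$ is bounded, and $R:=\xi^++a_2/\nu_2$ satisfies $R(k)\le C\vartheta^k$. After time $k$, we have $\dot R\le-\delta\,\mathbf 1\{\xi>0\}$ almost everywhere. Hence
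$$\int_k^\infty\xi^+\le-\frac1\delta\int_k^\infty R\dot R\le\frac{R(k)^2}{2\delta}.\qquad∎$$

The lower bound uses a potential whose derivative does not involve the control. Put
$$\psi=\xi+\frac{a_1}{\nu_1-\kappa},\qquad \beta=\frac{p_1\nu_1}{p_2\nu_2(\nu_1-\kappa)},\qquad\phi=\psi+\beta a_2.$$
Then $\psi\le\xi$, $\psi\le\phi$, and $\phi(0)=Q$. The definition of $\kappa$ gives $p_1\nu_1/(\nu_1-\kappa)=1-\kappa/\mu$. With this, (EC.1) yields
$$\dot\psi=\kappa(\xi^+-\psi)+a_2-\delta-\beta p_2\nu_2w,\tag{EC.4}$$
$$\dot\phi=\kappa(\xi^+-\phi)+\Gamma a_2-\delta,\tag{EC.5}$$
where
$$\Gamma=1-\beta(\nu_2-\kappa)=\frac{b(\kappa-\zeta)}{p_2\nu_2(\nu_1-\kappa)}.$$

**Lemma EC.1.** *Suppose $\zeta<\kappa$. There are $L>0$ and $A\in(0,1)$ such that the following hold whenever $\delta\in[0,\bar\delta]$, $0<f\le Q$, and $\phi(t_0)\ge f$.*

(a) *If $u=0$ on $[t_0,t_0+t]$, then $\phi(t_0+t)\ge Af-\delta t$. If also $t\ge L$, then $\xi(t_0+t)\ge Af-\delta t$.*

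(b) *If $u=1$ on $[t_0,t_0+t]$, then $\phi(t_0+t)\ge Af-\delta/\kappa$.*

*Proof.* Shift time so that $t_0=0$. Note that $\Gamma>0$.

(a) Write $a=a_2(0)$. Since $\xi^+\ge\psi^+$, equation (EC.4) gives
$$\dot\psi\ge\kappa\psi^-+ae^{-\nu_2t}-\delta,\qquad\psi(0)\ge f-\beta a.$$
If $\beta a\le f/2$, then $\psi(t)\ge f/2-\delta t$, and both claims follow.

Otherwise, let $g$ solve $\dot g=\kappa g^-+e^{-\nu_2t}$ with $g(0)=-\beta$. This function is strictly increasing. While it is negative,
$$e^{\kappa t}g(t)=-\beta+\int_0^te^{(\kappa-\nu_2)s}\,ds.$$
The right side eventually becomes positive, because $\beta(\nu_2-\kappa)<1$. So $g(L)>0$ for some $L$.

The function $ag(t)-\delta t$ is a subsolution of the inequality for $\psi$ and starts below $\psi(0)$. Therefore
$$\psi(t)\ge \frac{g(L)}{2\beta}f-\delta t\qquad(t\ge L).$$
For $t\le L$, equation (EC.5) gives $\phi(t)\ge e^{-\kappa L}f-\delta t$.

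(b) By (EC.5),
$$\phi(t)\ge e^{-\kappa t}f+\Gamma\int_0^te^{-\kappa(t-s)}a_2(s)\,ds-\frac\delta\kappa.$$
For $t\le2$, use the first term. For $t\ge2$, use $w\ge\lambda\ge\bar\delta$, which gives $a_2\ge p_2\bar\delta(1-e^{-\nu_2})$ on $[t-1,t]$. The second term is then at least a positive constant, and hence at least a constant multiple of $f$. ∎

**Proof of part (ii).** Put $\varrho=A^2/4$ and $f_j=Q\varrho^j$. Suppose first that
$$\delta\le f_k\min\{A/(4L),\ \kappa\varrho\}.\tag{EC.6}$$

A finite-cost protocol in $\mathcal U_k$ has at most $k+1$ off periods, numbered from zero. The first may have length zero, and the last is infinite. Call period $j$ *long* if it lasts at least $Af_j/(2\delta)$.

Period $0$ starts with $\phi=f_0$. Suppose period $j$ starts with $\phi\ge f_j$ and is not long. By Lemma EC.1(a), it ends with $\phi\ge Af_j/2$. By Lemma EC.1(b) and (EC.6), the next off period starts with
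$$\phi\ge A^2f_j/2-\delta/\kappa\ge f_{j+1}.$$

So the first long period, say period $j\le k$, starts with $\phi\ge f_j$. Between elapsed times $L$ and $Af_j/(2\delta)$, the queue is at least $Af_j/2$. By (EC.6), this interval has length at least $Af_j/(4\delta)$. Hence
$$G_\delta(u)\ge\frac{hA^2Q^2}{8}\cdot\frac{\varrho^{2k}}\delta.$$

If (EC.6) fails, then $\varrho^{2k}/\delta$ is bounded by a constant. In both cases, combining with $G_\delta(u)\ge hQ^2/(2S)$ proves the claim. ∎

**Proof of part (iii).** The case $\zeta<\kappa$ follows from (ii).

Suppose $\zeta=\kappa$, and take $\delta=0$. By (EC.5), $\phi(t)\ge Qe^{-\kappa t}$. During an infinite off period, $a_2$ decays at rate $\nu_2>\kappa$, so $\psi=\phi-\beta a_2$ becomes positive. By (EC.4), $\psi$ is nondecreasing in that period, so the holding cost is infinite. An infinite on period also has infinite cost. Thus $V_k(0)=\infty$, and Lemma 1(ii) gives $V_k(\delta)\to\infty$.

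Suppose $\zeta>\kappa$. By Lemma 1(i), it suffices to show that $u=\mathbf 1_{[0,T]}$ has finite cost at $\delta=0$ for some $T$. On $[0,T]$ we have $\dot\xi\le-SK(t)+\mu\xi^-$. So there is $T_0$, independent of $T\ge T_0$, such that $\xi\le0$ on $[T_0,T]$.

Substitute $\xi^-=\xi^+-\xi$ in (EC.1) and take Laplace transforms:
$$(z+\kappa)(z+\kappa')\,\hat\xi=(z+\nu_1)Q+\mu\big(z+\nu_1(1-p_1)\big)\widehat{\xi^+}-b\,\frac{z+\zeta}{z+\nu_2}\,\hat w.$$
Thus $\xi=Qg_0+g_1*\xi^+-g_2*w$, where $|g_0(t)|,|g_1(t)|\le Ce^{-\kappa t}$ and
$$\hat g_2(z)=\frac{b}{(z+\nu_2)(z+\kappa')}\Big(1+\frac{\zeta-\kappa}{z+\kappa}\Big).$$
Since $\zeta>\kappa$, we have $g_2\ge0$, and $g_2(t)\ge e^{-\kappa t}/C$ for $t\ge1$.

If $t\ge T$ were the first time in $[T,\infty)$ with $\xi(t)\ge0$, then
$$\xi(t)\le e^{-\kappa t}\Big(C-\frac\lambda C\int_0^{T-1}e^{\kappa s}\,ds\Big),$$
with $C$ independent of $T$. This is negative for large $T$. So the queue stays empty after $T_0$, and the cost is finite. ∎

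## EC.4. Proof of Theorem 3

We first show that an optimal trajectory that stays close to capacity for a fixed time must chatter. We then verify this hypothesis in the two cases of the theorem.

### EC.4.1. Coordinates and Optimality Conditions

Define the positive constants
$$\alpha=\frac{p_1p_2(\nu_1-\nu_2)}b,\qquad\chi=\frac{\nu_1\nu_2(\nu_1-\nu_2)}b,\qquad\omega=\nu_1+\nu_2-\zeta,$$
and the variables
$$P=a_1+a_2-\delta+\omega\xi,\qquad\eta=\alpha\xi+\frac{p_2a_1}{\nu_1}+\frac{p_1a_2}{\nu_2}.$$
This change of coordinates is invertible. Direct substitution gives
$$\alpha=p_2(1-\zeta/\nu_1)=p_1(1-\zeta/\nu_2),\qquad \nu_1a_1+\nu_2a_2=\omega(a_1+a_2)-\chi(\eta-\alpha\xi).$$
With these identities, (EC.1) becomes
$$
\begin{aligned}
\dot\xi&=P+f_1(\xi),& f_1&=-\omega\xi+\mu\xi^-,\\
\dot P&=\chi\eta-\omega\delta-bw+f_2(\xi),& f_2&=-\chi\alpha\xi+(\omega-p_1\nu_1)\mu\xi^-,\\
\dot\eta&=-\zeta\eta-\alpha\delta+f_3(\xi),& f_3&=\zeta\alpha\xi^++\tfrac{p_2}{\nu_1}(\kappa-\zeta)(\kappa'-\zeta)\xi^-.
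\end{aligned}\tag{EC.7}
$$
The same identities and $a_2\le p_2S$ give
$$
\begin{aligned}
\chi\eta-\omega\delta&=(\nu_1-\nu_2)a_2-\nu_1\delta+O(|\xi|+|P|)\\
&\le bS-\Delta\nu_1S+O(|\xi|+|P|).
\end{aligned}\tag{EC.8}
$$

By (EC.3), every segment of an optimal trajectory minimizes $\int(\ell(\xi)-c\delta/\Delta)\,dt$ among trajectories with the same endpoints and any duration. Apply the minimum principle with an additional control in $[1/2,2]$ that multiplies both the dynamics and the cost. This control only changes the speed of time. Its optimal value is $1$, so the Hamiltonian vanishes almost everywhere.

Let $\sigma$ and $\pi$ be the costates of $P$ and $\eta$. The costate of $\xi$ is then $-\dot\sigma$, so $\sigma$ is continuously differentiable. We obtain $u=1$ where $\sigma>0$, and $u=0$ where $\sigma<0$. Moreover,
$$
\begin{aligned}
\dot\pi&=\zeta\pi-\chi\sigma,\\
\ddot\sigma&=m\ell'(\xi)-\dot\sigma f_1'(\xi)+\sigma\big(f_2'(\xi)-b\mu u\,\mathbf 1\{\xi<0\}\big)+\pi f_3'(\xi),
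\end{aligned}\tag{EC.9}
$$
and
$$m\big(\ell(\xi)-c\delta/\Delta\big)-\dot\sigma\dot\xi+\sigma\dot P+\pi\dot\eta=0.\tag{EC.10}$$
Where $\xi=0$, the value of $\ddot\sigma$ lies between the two one-sided values in (EC.9). By Gronwall's inequality, $(m,\sigma,\dot\sigma,\pi)$ never vanishes.

The functions $\ell$ and $f_j$ are positively homogeneous. Hence $D:=\sigma P-\dot\sigma\xi$ satisfies
$$\dot D=\sigma(\chi\eta-\omega\delta-bSu)-m\ell(\xi)-\pi f_3(\xi).\tag{EC.11}$$

### EC.4.2. A Local Criterion for Chattering

**Lemma EC.2.** *There is $\varepsilon>0$, depending only on $\mu,N,p_i,\nu_i$, with the following property. Let $u$ be optimal for some $\delta\in[0,\bar\delta]$. Suppose that $\eta_0:=\eta(t_0)>0$ for some $t_0\ge0$, and that*
$$\int_{t_0}^{t_0+9}\ell(\xi)\,dt+\theta\delta\le\varepsilon^3\eta_0\min(h,\theta).\tag{EC.12}$$
*Then $u$ chatters.*

*Proof.* Take multipliers for the segment from the initial time to $t_0+9$, and shift time so that $t_0=0$. Constants $C$ depend only on $\mu,N,p_i,\nu_i$, and $\varepsilon$ is taken small in terms of them.

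*Step 1: the state is close to capacity.* By (EC.12), $\int_0^9|\xi|\le\varepsilon^3\eta_0$ and $\delta\le\varepsilon^3\eta_0$. By (EC.7), on $[0,9]$ we have
$$\eta(t)=\eta_0e^{-\zeta t}+O(\varepsilon^3\eta_0),\qquad \dot P\le C(\eta_0+|\xi|).$$

Let $J\subset[0,9]$ be an interval with $\int_J|\xi|\le F\eta_0$, where $0<F\le1$. Remove length $d\in(0,1]$ from each end, and suppose the remaining interval $J^d$ has length at least one. We claim that
$$\sup_{J^d}\big(|\xi|+|\dot\xi|+|P|\big)\le Cd^{-2}F^{1/3}\eta_0.\tag{EC.13}$$

Fix $t\in J^d$ and put $v=dF^{1/3}/3$. Each of $[t-3v,t-2v]$ and $[t-v,t]$ contains a point where $|\xi|\le F\eta_0/v$. Integrating $\dot\xi=P+f_1$ between these points yields a time at which $|P|\le CF\eta_0/v^2$. The upper bound on $\dot P$ then gives
$$P(t)\le C\eta_0(F/v^2+v+F)\le Cd^{-2}F^{1/3}\eta_0.$$
The same argument to the right of $t$ bounds $P(t)$ from below. The other two bounds follow from $\dot\xi=P+f_1$ and $\sup_{J^d}|\xi|\le\int_{J^d}(|\xi|+|\dot\xi|)$. This proves (EC.13).

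In particular, $|\xi|+|\dot\xi|+|P|\le C\varepsilon\eta_0$ on $[1,8]$. Inequality (EC.8) now implies $\eta_0\le C$. It follows that on $[1,8]$,
$$\eta_0/C\le\chi\eta-\omega\delta\le bS-\eta_0/C,\qquad\dot\eta\le-\eta_0/C.\tag{EC.14}$$

*Step 2: the costate is small.* On $[1,8]$, we have $\dot P\ge\eta_0/C$ where $\sigma<0$, and $\dot P\le-\eta_0/C$ where $\sigma>0$. Since $|P|\le C\varepsilon\eta_0$, every subinterval of length $C\varepsilon$ contains a zero of $\sigma$. By Rolle's theorem, the same holds for $\dot\sigma$ with a larger $C$.

Choose an interval $J$, with $[2,7]\subset J\subset[1,8]$, whose endpoints are zeros of $\dot\sigma$. Put
$$B=\sup_J\big(|\sigma|+|\dot\sigma|+|\pi|\big),\qquad\Lambda=m\min(h,\theta).$$
By (EC.9), $\ddot\sigma\le\Lambda+CB$ on $J$ if $h\le\theta$, and $\ddot\sigma\ge-\Lambda-CB$ otherwise. In either case, integrate from the nearest zeros of $\dot\sigma$ on both sides of a point. This gives $|\dot\sigma|\le C\varepsilon(\Lambda+B)$ on $J$, and the same bound follows for $|\sigma|$.

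The upper bound on $\dot P$ and the bound on $|P|$ give $\int_J|\dot P|\le C\eta_0$. Solve (EC.10) for $\pi$, and use (EC.12) and (EC.14). This yields $\int_J|\pi|\le C\varepsilon(\Lambda+B)$. The equation for $\dot\pi$ gives the same bound for $\sup_J|\pi|$.

Hence $B\le C\varepsilon(\Lambda+B)$, and so $B\le C\varepsilon\Lambda$. Since the multipliers do not vanish, $\Lambda>0$. Normalize $\Lambda=1$.

*Step 3: the state is exactly at capacity.* By (EC.11), (EC.14), and $|\pi|\le C\varepsilon$,
$$\dot D\le-\big(|\xi|+\eta_0|\sigma|\big)/C\qquad\text{on }[2,7].$$
Let
$$J_n=[4-2^{1-n},\,5+2^{1-n}],\qquad F_n=\int_{J_n}\big(|\xi|/\eta_0+|\sigma|\big).$$
Then $F_0\le C\varepsilon$.

Put $d=2^{-n-1}$. Choose a smooth function $\Phi\ge0$ that equals one on $J_{n+1}$, is supported in $J_n^d$, and satisfies $|\dot\Phi|+|\ddot\Phi|\le C4^n$. Integration by parts and (EC.13) give
$$\frac{\eta_0F_{n+1}}C\le\int\dot\Phi D=\int\sigma\big(\dot\Phi P+\dot\Phi\dot\xi+\ddot\Phi\xi\big)\le C\,16^n\eta_0F_n^{4/3}.$$
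For small $F_0$, induction gives $F_n\le F_0\,16^{-3n}$. Thus $\xi=\sigma=0$ on $[4,5]$.

*Step 4: the entry requires infinitely many switches.* Let $t^*$ be the earliest time such that $\xi=\sigma=0$ on $[t^*,5]$. It is later than the initial time, because $Q>0$.

On this interval, $P=0$ and $bSu=\chi\eta-\omega\delta$. This quantity is below $bS$ by (EC.8). It is positive by (EC.14), since $\eta$ decreases on the interval. Hence $0<u<1$ there. Also $\dot\pi=\zeta\pi$, so $|\pi(t^*)|\le C\varepsilon$.

The continuous functions $\xi,\dot\xi,\sigma,\dot\sigma$ vanish at $t^*$. By (EC.7) and (EC.9), almost everywhere in a left neighborhood of $t^*$,
$$\operatorname{sgn}\ddot\xi=-\operatorname{sgn}\sigma\ \text{ where }\sigma\ne0,\qquad\operatorname{sgn}\ddot\sigma=\operatorname{sgn}\xi\ \text{ where }\xi\ne0.$$

A Lipschitz function has derivative zero almost everywhere on its zero set. Applying this twice gives $\ddot\sigma=0$ almost everywhere on $\{\sigma=0\}$, and $\ddot\xi=0$ almost everywhere on $\{\xi=0\}$. So these two sets agree up to a null set, and both sign relations hold almost everywhere without restriction.

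Suppose $\sigma\ge0$ on a small left neighborhood of $t^*$. Then $\xi$ is concave there, with zero value and slope at $t^*$, so $\xi\le0$. In turn, $\sigma$ is concave, so $\sigma\le0$. Thus $\sigma=\xi=0$ there, contradicting the choice of $t^*$. The case $\sigma\le0$ is symmetric.

Likewise, if $\xi$ had one weak sign near $t^*$, then so would $\sigma$. Hence both functions take both signs in every left neighborhood of $t^*$. ∎

### EC.4.3. Verification of the Criterion

It suffices to prove the following statement at $\delta=0$:
$$\text{every optimal policy has a time }t_0\text{ with }\int_{t_0}^\infty\ell(\xi)\,dt<\varepsilon^3\eta(t_0)\min(h,\theta).\tag{EC.15}$$
Indeed, suppose $\delta_n\downarrow0$ and $u_n$ is optimal but does not chatter. By Lemma 1, a subsequence converges to a policy of cost at most $\liminf V(\delta_n)\le V(0)$. The limit is therefore optimal at $\delta=0$. By (EC.15) and locally uniform convergence, (EC.12) holds for large $n$, a contradiction.

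From now on $\delta=0$. Recall from Section EC.3 that $V(0)<\infty$. By (EC.3) and Lemma 1(iii), each tail of an optimal policy minimizes $\int\ell(\xi)$ among finite-cost continuations.

**Case (i): $\zeta<\kappa$.** We first show that $\xi$ has arbitrarily large zeros.

By (EC.5), $\phi>0$ at all times. Lemma EC.1(a) then shows that $u$ cannot vanish on a half-line, since the cost would be infinite. Nor can it vanish on a closed interval of length $L$ on which $\xi<0$. Also $\int_0^\infty u<\infty$.

Suppose $\xi$ has a fixed strict sign on a half-line. Delete the term containing $u$ from (EC.9). What remains is a constant-coefficient linear system for $(m,\sigma,\dot\sigma,\pi)$. Its eigenvalues are $0,0,\nu_1,\nu_2$ if $\xi>0$, and $0,\kappa,\kappa',\nu_2$ if $\xi<0$.

These are real, so by Rolle's theorem $\sigma$ has at most three zeros unless it vanishes identically. In the latter case, $m\ell'+f_3'\pi(0)e^{\zeta t}\equiv0$. Since $\ell'$ and $f_3'$ are nonzero constants, $m=\pi=0$. Thus in every nonzero solution of this system, $\sigma$ has at most three zeros.

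If $\xi>0$ on the half-line, the deleted term is zero. Choose four disjoint compact intervals there, on each of which $u$ is neither almost everywhere $0$ nor almost everywhere $1$. The multipliers for a segment containing them give a zero of $\sigma$ in each interval, a contradiction.

If $\xi<0$ on the half-line, then for large $n$ the four intervals $[n+2jL,\,n+(2j+1)L]$, $j=0,1,2,3$, have this same property. Take multipliers on $[n,n+7L]$, normalized to have norm one at time $n$. Since $\int_n^{n+7L}u\to0$, a subsequence of their time shifts converges uniformly to a nonzero solution of the constant-coefficient system. Its component $\sigma$ has four zeros, again a contradiction.

So $\xi$ has arbitrarily large zeros. If $\dot\xi<0$ at one zero, then $\dot\xi\ge0$ at the next. Hence there are arbitrarily large $t_0$ with $\xi(t_0)=0$ and $v:=\dot\xi(t_0)\ge0$.

Write $a=a_2(t_0)$. For large $t_0$ this is positive, and it tends to zero by Lemma 1(iii). Since $v=a_1(t_0)+a$ and $a_1\le0$,
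$$0\le v\le a,\qquad\eta(t_0)\ge a\,(p_1/\nu_2-p_2/\nu_1)>0.$$

We now construct a cheap continuation from $t_0$. For $n\ge\nu_1$, let
$$g(t)=\frac{1-e^{-nt}}n\,\big((1-t)^+\big)^2.$$
Then $g\ge0$, $g(0)=0$, $\dot g(0)=1$, $\int g\le1/n$, and $\ddot g+\nu_1\dot g\le2/n$. By (EC.1), the path $\xi(t_0+t)=vg(t)$ is produced by
$$bw=(\nu_1-\nu_2)a_2-v(\ddot g+\nu_1\dot g),$$
under which
$$\dot a_2=-\zeta a_2-\frac{p_2\nu_2v}{b}(\ddot g+\nu_1\dot g).$$

For large $n$, independently of $t_0$, we get $a_2\ge ae^{-\zeta}/2$ during the first time unit, and $w\ge0$ throughout. For fixed $n$, we have $w\le C_na\le S$ once $t_0$ is large. After one time unit, $\xi=0$ and $w$ decays exponentially. The continuation is therefore feasible and has finite cost. Optimality gives
$$\int_{t_0}^\infty\ell(\xi)\,dt\le\frac{ha}n\le\frac{Ch\,\eta(t_0)}n.$$
Choosing first $n$ and then $t_0$ large proves (EC.15).

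**Case (ii): $c/h$ large.** Normalize $h=1$ and let $\theta\to\infty$. We first construct a reference policy that does not depend on $\theta$.

For $w=S\,\mathbf 1_{[0,t_1]}$ with $t_1>0$,
$$\dot q_w(t)=-S\big(K(t)-K((t-t_1)^+)\big).$$
This is negative on $(0,t_1]$ and positive on $[t_1+s_0,\infty)$. The minimum of $q_w$ is continuous in $t_1$. It tends to $Q$ as $t_1\downarrow0$, and to $-\infty$ as $t_1\to\infty$.

Choose $t_1$ so that the minimum is zero, and let $t_2\in(t_1,t_1+s_0)$ be a minimizer. Then $\xi(t_2)=\dot\xi(t_2)=0$. After $t_2$, the feasible control $bw=(\nu_1-\nu_2)a_2$ holds $\xi=0$ at finite cost. Call the resulting treatment rate $w^*$.

Every optimal policy therefore satisfies
$$\int_0^\infty(\xi^++\theta\xi^-)\,dt\le W:=\int_0^{t_2}q_{w^*}(t)\,dt.\tag{EC.16}$$
Thus $\int\xi^-\le W/\theta$. Since $\xi$ is uniformly Lipschitz, $\sup\xi^-=o(1)$. By (EC.2), $q_w(t_2)\ge-o(1)$. All error terms here are uniform over optimal policies.

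For $t\in[0,t_2]$, put $R_t=K((t-t_1)^+)/K(t_2-t_1)\in[0,1]$, and let
$$E_t(s)=K\big((t-s)^+\big)-R_tK(t_2-s).$$
We claim that $E_t\ge0$ on $[0,t_1]$ and $E_t\le0$ on $[t_1,t_2]$. This is immediate if $t\le t_1$ or $s\ge t$. In the remaining case,
$$\log\frac{K(t_2-s)}{K(t-s)}=\int_{t-s}^{t_2-s}\frac{K'}K.$$
The integrand is decreasing and nonnegative on $(0,s_0]$, and negative afterwards. At $s=t_1$, the range of integration lies in $(0,s_0)$. Moving this range to the right decreases the integral, and moving it to the left increases it. This proves the claim.

Since $w^*=S$ on $[0,t_1]$ and $w^*=0$ on $(t_1,t_2]$,
$$q_w(t)-q_{w^*}(t)-R_t\,q_w(t_2)=\int_0^{t_2}E_t(s)\big(w^*(s)-w(s)\big)\,ds\ge0.$$
Hence $\xi\ge q_w\ge q_{w^*}-o(1)$ on $[0,t_2]$. Together with (EC.16), this gives $\int_{t_2}^\infty\ell(\xi)=o(1)$.

Finally, $\eta(0)=\alpha Q$ and $f_3(\xi)\ge-C\xi^-$, so $\eta(t_2)\ge\alpha Qe^{-\zeta t_2}-o(1)$. For all sufficiently large $\theta$, statement (EC.15) holds with $t_0=t_2$. This completes the proof of Theorem 3. ∎
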